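\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\UCB}{\operatorname{UCB}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Chance-Constrained LLM Routing without a Queue Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anjarlekar, Etesami and Srikant showed that a primal-dual GLM-UCB router
has $\widetilde{\mathcal O}(\sqrt T)$ cost regret and meets a chance
constraint on realized user satisfaction. Both parts of their proof depend
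on a high-probability bound on a virtual queue, uniform over time. We give
a short proof of their theorem, for the same algorithm and constants, that
needs no such bound. A comparison with the fallback model allows the queue
to be clipped in the analysis, although the algorithm never clips it. The
regret bound then follows from one telescoping sum and holds at every
horizon. The chance constraint follows by splitting the horizon at a single
round. The only concentration inequalities used are those of Markov and
Azuma--Hoeffding.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A service with access to several large language models (LLMs) can save
money by sending each request to the cheapest model that will satisfy the
user. Which model that is depends on the user, and has to be learned from
feedback. \citet{aes2026} model this task as a logistic contextual bandit.
Writing $Y_t\in\{0,1\}$ for the user's verdict in round $t$, they ask for a
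router of low cost such that
\begin{equation}
\Prob\left(\sum_{t=1}^T Y_t\ge(1-\epsilon)T\right)\ge1-\delta .
\label{eq:chance}
\end{equation}
Their router weighs cost against an optimistic estimate of satisfaction.
The weight is a virtual queue $\lambda_t$ that grows when the user is
dissatisfied. Their main result (Theorem~5.4 there) is that, for large $T$,
this router satisfies \eqref{eq:chance} and has regret
$\widetilde{\mathcal O}(\sqrt T)$.

The difficulty is that the queue has no cap, and the usual regret
decomposition multiplies each estimation error by $\lambda_t$. The original
proof therefore first bounds $\max_t\lambda_t$ with high probability. It
applies this bound once for the chance constraint, and again, at a different
confidence level and through a stopping time, for the regret.

Our proof starts from the following observation. Let $\gamma$ be the margin
by which the fallback model exceeds the target $1-\epsilon$. When
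$\lambda_t>1/\gamma$, the selected model costs at most $1/\gamma$ times its
optimistic surplus over the target. Such a round can be accounted for with
the weight $1/\gamma$ in place of $\lambda_t$, and with no reference to the
benchmark. Thus it does not matter how large the queue becomes.

Our contributions are as follows; Table~\ref{tab:comparison} compares the
two proofs.
\begin{itemize}
\item We prove the regret bound using the clipped weight
$\min\{\lambda_t,1/\gamma\}$. The bound is explicit and holds for every
$T$.
\item We prove the chance constraint by bounding the deficit before and
after one round. This gives an explicit condition on $T$ and a failure
probability of at most $T^{-3/2}$.
\item We use none of the lemmas of \citet{aes2026}. For completeness we also
prove the required confidence bound, by a known likelihood-ratio method,
instead of citing a self-normalized inequality.
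\end{itemize}

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lcc}
\toprule
Ingredient & \citet{aes2026} & This paper\\
\midrule
Uniform high-probability queue bound & $\checkmark$ & $\times$\\
Count of rounds with wide confidence intervals & $\checkmark$ & $\times$\\
Stopping time and optional stopping & $\checkmark$ & $\times$\\
Maximal and self-normalized martingale inequalities & $\checkmark$ & $\times$\\
Exact binomial threshold for the oracle & $\checkmark$ & $\times$\\
Elliptical potential & cited & proved\\
Gaussian mixture & inside a cited result & computed\\
Last visit of the queue below a threshold & $\checkmark$ & $\checkmark$\\
Telescoping potential & quadratic & Huber\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\paragraph{Chance-constrained routing.}
The model, the algorithm and the theorem are due to \citet{aes2026}, and
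theirs is the only earlier proof that we know of. We retain three of its
ideas: comparing the selected model with the oracle and the fallback,
summing the queue update to bound the deficit, and looking at the last round
in which the queue was small.

\paragraph{Virtual queues and dual variables.}
Our regret argument is a form of drift-plus-penalty analysis
\citep{neely2010}, with the function of \citet{huber1964} as the potential.
Under a Slater condition, queues are commonly bounded by drift arguments in
the tradition of \citet{hajek1982}; see \citet{yu2017} and \citet{guo2024}.
\citet{wei2015} truncate the queue in their analysis, and justify this by a
tail bound on the queue. \citet{castiglioni2023} and \citet{bernasconi2024}
bound unprojected multipliers through regret guarantees on intervals.

Other analyses avoid a queue bound because of the setting or the algorithm.
The regret proof of \citet{liu2021} needs none, but their learner sees the
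constraint values before acting, so no estimation error is multiplied by the
queue. \citet{zhou2022} project the multiplier onto a bounded interval.
\citet{sinha2024} and \citet{sarkar2026} allow general potentials, whose
derivative is the multiplier used by the algorithm. In contrast, our
potential has a bounded derivative while the algorithm uses an uncapped
multiplier. We have not found this step in earlier work.

\paragraph{Confidence bounds.}
GLM-UCB goes back to \citet{filippi2010}, and the elliptical potential
argument is standard \citep{abbasi2011}. Mixtures of likelihood ratios are
classical \citep{robbins1970}. They are developed for generalized linear
models by \citet{lee2024}, \citet{kirschner2025} and \citet{clerico2025},
and estimating a Gaussian mixture through a curvature bound appears in
\citet{kakade2004}. Lemma~\ref{lem:ucb} applies these methods to the radius
used by the router, and we claim no novelty for it.

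\section{Problem Formulation}
\label{sec:problem}

This section and the next recall the setting of \citet{aes2026}.

\subsection{Routing and Satisfaction Model}

Prompts $p_1,\dots,p_T$ are i.i.d. In round $t\in[T]$ the router sees $p_t$
and the features $x_{a,t}=\phi(p_t,a)\in\mathbb R^d$ of all models $a$ in a
finite set $\mathcal A$. It picks a model $a_t$, pays a known cost $c(a_t)$,
and observes $Y_t\in\{0,1\}$. Let $\mathcal G_t$ be generated by the earlier
rounds, $p_t$ and $a_t$. Given $\mathcal G_t$, the outcome $Y_t$ is
Bernoulli with mean $p^*_{a_t,t}$. For every model other than the fallback
below,
\[
p^*_{a,t}=\mu(x_{a,t}^\top\theta^*),\qquad \mu(z)=(1+e^{-z})^{-1},
\]
where $\theta^*$ is unknown.

\begin{assumption}[Boundedness]
\label{ass:bounded}
Costs lie in $[0,1]$, and $\|x_{a,t}\|_2\le L$ and $\|\theta^*\|_2\le S$ for
known $L,S>0$.
\end{assumption}

\begin{assumption}[Fallback]
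\label{ass:fallback}
One model $\tilde a\in\mathcal A$ has $p^*_{\tilde a,t}=\nu$ in every round,
for a known $\nu>1-\epsilon$.
\end{assumption}

Fix $\epsilon,\delta\in(0,1/2)$. With the slack factor
$\xi=(1-\nu)/\epsilon$, we abbreviate
\[
q:=1-\epsilon,\qquad
\gamma:=\nu-q=(1-\xi)\epsilon\in(0,1),\qquad
C_\delta:=\sqrt{2\log(4/\delta)}>2 .
\]

\subsection{Oracle and Cost Regret}

\begin{definition}[Stationary Contextual Oracle]
A stationary policy $\pi$ draws its model in round $t$ from
$\pi(\cdot\mid p_t)$, using fresh randomness. The oracle $\pi^*$ has the
least expected cost among stationary policies whose own outcomes satisfy
\eqref{eq:chance}.
\end{definition}

\begin{definition}[Cost Regret]
With $a_t^*\sim\pi^*(\cdot\mid p_t)$, let
$\Regret_T:=\E\sum_{t=1}^T\bigl(c(a_t)-c(a_t^*)\bigr)$.
\end{definition}

\section{Primal-Dual GLM-UCB Router}
\label{sec:algorithm}

\subsection{Optimistic Satisfaction Estimates}

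Put $x_t:=x_{a_t,t}$ if $a_t\ne\tilde a$, and $x_t:=0$ otherwise. Fix
$\beta\ge L^2$ and $\zeta>2.5$. With $l(y,p)=-y\log p-(1-y)\log(1-p)$, define
\[
V_t=\beta I+\sum_{s<t}x_sx_s^\top,\qquad
\mathcal L_t(\theta)=\sum_{s<t}l\bigl(Y_s,\mu(x_s^\top\theta)\bigr)
+\frac\beta2\|\theta\|_2^2,\qquad
\widehat\theta_t=\argmin_{\|\theta\|_2\le S}\mathcal L_t(\theta).
\]
A fallback round adds only a constant to $\mathcal L_t$, so this is the same
as discarding its feedback. Let $\kappa=\min_{|z|\le LS}\mu'(z)\in(0,1/4]$
and
\[
D_t=d\log\left(1+\frac{tL^2}{d\beta}\right),\qquad
\alpha_t=\frac1\kappa\left[\frac12\sqrt{D_t+2\log(2T^\zeta)}
+\sqrt\beta S\right].
\]
Writing $\|x\|_V^2=x^\top Vx$, the router sets $\UCB_t(\tilde a)=\nu$ and
\[
\UCB_t(a)=\min\bigl\{1,\ \mu(x_{a,t}^\top\widehat\theta_t)
+\alpha_t\|x_{a,t}\|_{V_t^{-1}}\bigr\}\qquad(a\ne\tilde a).
\]

\subsection{Model Selection and Virtual Queue}

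Starting from $\lambda_1=0$, the router runs
\begin{align}
a_t&\in\argmin_{a\in\mathcal A}\bigl[c(a)-\lambda_t\UCB_t(a)\bigr],
\label{eq:primal}\\
\lambda_{t+1}&=\max\{0,\ \lambda_t+\eta(q+\rho-Y_t)\},
\label{eq:dual}
\end{align}
with step size and safety buffer
\[
\eta=\frac1{\gamma C_\delta\sqrt T},\qquad \rho=\frac{5C_\delta}{\sqrt T}.
\]

\section{Theoretical Guarantees}
\label{sec:guarantees}

The proof uses two lemmas, one about the estimates and one about the queue.
Throughout, we write
\[
U_t:=\UCB_t(a_t),\qquad P_t:=p^*_{a_t,t},\qquad
w_t:=2\alpha_t\|x_t\|_{V_t^{-1}},\qquad W:=\alpha_T\sqrt{8D_T}.
\]
The first lemma says that the estimates are optimistic and that their total
excess is small.

\begin{lemma}[Optimism and Total Width]
\label{lem:ucb}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:fallback}:
\begin{enumerate}
\item[(a)] On every sample path, $\sum_{t\in J}w_t\le W\sqrt{|J|}$ for all
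$J\subseteq[T]$.
\item[(b)] There is an event $\mathcal E$ with
$\Prob(\mathcal E^c)\le T^{1-\zeta}/2$ on which
$p^*_{a,t}\le\UCB_t(a)$ and $U_t\le P_t+w_t$ for all $t\in[T]$ and
$a\in\mathcal A$.
\end{enumerate}
\end{lemma}

\subsection{Clipping the Satisfaction Queue}

The second lemma takes the place of the queue bound. It involves no
probability, and it holds whether or not the estimates are accurate.

\begin{lemma}[Clipped Queue]
\label{lem:clip}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:fallback}, on every sample
path:
\begin{enumerate}
\item[(a)] For all $t\in[T]$ and $m\in[0,\lambda_t]$,
\[
c(a_t)\le m(U_t-q)+1-m\gamma .
\]
\item[(b)] If $\rho\le\gamma$, the clipped weights
$m_t:=\min\{\lambda_t,1/\gamma\}$ satisfy
\[
\sum_{t=1}^T m_t(Y_t-q-\rho)\le\frac{\eta T}2 .
\]
\end{enumerate}
\end{lemma}

\subsection{Main Guarantee}

\begin{theorem}[Cost Regret and Satisfaction Guarantee]
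\label{thm:main}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:fallback}, the router of
Section~\ref{sec:algorithm} has the following properties.
\begin{enumerate}
\item[(i)] For every $T$ at which the oracle is defined,
\[
\Regret_T\le\frac{(W+5C_\delta+3)\sqrt T}{\gamma}.
\]
\item[(ii)] If $\gamma\sqrt T\ge\max\{20C_\delta,\,(W+\alpha_T)^2\}$, then
\[
\Prob\left(\sum_{t=1}^TY_t\ge(1-\epsilon)T\right)\ge1-T^{1-\zeta}.
\]
\end{enumerate}
In particular, there is a $T_0$ such that for all $T\ge T_0$ the chance
constraint \eqref{eq:chance} holds and
\begin{equation}
\Regret_T\le\widetilde{\mathcal O}\left(
\frac{\bigl(d+\sqrt{\log(4/\delta)}\bigr)\sqrt T}{\kappa(1-\xi)\epsilon}
\right).
\label{eq:rate}
\end{equation}
\end{theorem}

The last sentence is Theorem~5.4 of \citet{aes2026}. As in that paper,
$\widetilde{\mathcal O}$ hides logarithmic factors and the dependence on the
constants $\zeta$ and $\sqrt\beta S$.

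\begin{proof}[Proof Sketch]
For (i), we compare the router with the oracle when $\lambda_t\le1/\gamma$,
and apply Lemma~\ref{lem:clip}(a) with $m=1/\gamma$ otherwise. Either way
the main term is $m_t(U_t-q)$, and Lemmas~\ref{lem:ucb}
and~\ref{lem:clip}(b) bound its expected sum. For (ii), we split the horizon
at the last round with $\lambda_t\le2/\gamma$. The deficit up to that round
uses at most about two fifths of the buffer $\rho T$. Afterwards
Lemma~\ref{lem:clip}(a) gives $U_t\ge q+\gamma/2$, and this linear gain
absorbs the estimation error and the noise, which grow like a square root.
Appendix~\ref{app:proofs} contains the complete proofs.
\end{proof}

\section{Conclusion}

The guarantees of the primal-dual GLM-UCB router can be proved without
controlling the maximum of its queue. The fallback lets the analysis replace
the queue by a bounded weight, which makes the regret bound and the chance
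constraint two separate short arguments. The logistic model is needed only
for Lemma~\ref{lem:ucb}. The clipping step uses that there is one constraint
and that the fallback is strictly feasible for every prompt. We leave open
how far it extends beyond these conditions.

\appendix
\section{Proofs}
\label{app:proofs}

We use the Azuma--Hoeffding inequality in the following form
\citep[Lemma~A.7]{cbl2006}. If $Z_1,\dots,Z_n\in\{0,1\}$ are adapted to a
filtration $(\mathcal F_i)$, then for $z>0$ and either choice of sign,
\begin{equation}
\Prob\left(\pm\sum_{i=1}^n\bigl(Z_i-\E[Z_i\mid\mathcal F_{i-1}]\bigr)
>z\sqrt n\right)\le e^{-2z^2}.
\label{eq:azuma}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ucb}}

\begin{proof}
(a) The AM--GM inequality for the eigenvalues gives
$\log\det(V_{t+1}/\beta)\le D_t$. Let $u_t=\|x_t\|_{V_t^{-1}}^2$. Then
$u_t\le L^2/\beta\le1$ and $\det V_{t+1}=(1+u_t)\det V_t$, so
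\[
\sum_{t=1}^Tw_t^2\le4\alpha_T^2\sum_{t=1}^Tu_t
\le8\alpha_T^2\sum_{t=1}^T\log(1+u_t)\le8\alpha_T^2D_T=W^2 .
\]
The claim follows by Cauchy--Schwarz.

(b) Fix $t$, and put $g=\nabla\mathcal L_t(\theta^*)$ and
$h=\widehat\theta_t-\theta^*$. The Hessian of $\mathcal L_t$ is
$\beta I+\sum_{s<t}\mu'(x_s^\top\theta)x_sx_s^\top$. It is at most $V_t$
everywhere, and at least $\kappa V_t$ on the ball $\|\theta\|_2\le S$. By
the lower bound,
\begin{equation}
0\ge\mathcal L_t(\widehat\theta_t)-\mathcal L_t(\theta^*)
\ge g^\top h+\frac\kappa2\|h\|_{V_t}^2,
\qquad\text{so}\qquad
\|h\|_{V_t}\le\frac2\kappa\|g\|_{V_t^{-1}} .
\label{eq:curvature}
\end{equation}
To bound $g$, consider the likelihood ratio
\[
R(\theta)=\prod_{s<t}\exp\Bigl(l\bigl(Y_s,\mu(x_s^\top\theta^*)\bigr)
-l\bigl(Y_s,\mu(x_s^\top\theta)\bigr)\Bigr).
\]
The $s$th factor has mean one given $\mathcal G_s$; in a fallback round it
equals one. Hence the average $M$ of $R(\theta)$ over
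$\theta\sim N(0,I/\beta)$ has $\E M=1$. Substituting $\theta=\theta^*+v$ and
using the upper bound on the Hessian,
\begin{align*}
M&=e^{-\beta\|\theta^*\|_2^2/2}\Bigl(\frac\beta{2\pi}\Bigr)^{d/2}
\int_{\mathbb R^d}e^{\mathcal L_t(\theta^*)-\mathcal L_t(\theta^*+v)}\,dv\\
&\ge e^{-\beta S^2/2}\Bigl(\frac\beta{2\pi}\Bigr)^{d/2}
\int_{\mathbb R^d}e^{-g^\top v-\|v\|_{V_t}^2/2}\,dv
=\frac{\exp\bigl(\frac12\|g\|_{V_t^{-1}}^2-\frac12\beta S^2\bigr)}
{\sqrt{\det(V_t/\beta)}} .
\end{align*}
By Markov's inequality, $M\le2T^\zeta$ except with probability at most
$T^{-\zeta}/2$. When $M\le2T^\zeta$,
\[
\|g\|_{V_t^{-1}}^2\le D_t+2\log(2T^\zeta)+\beta S^2\le(2\kappa\alpha_t)^2,
\]
and \eqref{eq:curvature} gives $\|h\|_{V_t}\le4\alpha_t$. Since $\mu$ is
$\frac14$-Lipschitz, it follows that
$|\mu(x^\top\widehat\theta_t)-\mu(x^\top\theta^*)|
\le\alpha_t\|x\|_{V_t^{-1}}$ for all $x$. This yields both inequalities in
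round $t$ for the models other than $\tilde a$, and for $\tilde a$ they are
equalities. A union bound over $t$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clip}}

\begin{proof}
(a) The claim is equivalent to $c(a_t)+m(\nu-U_t)\le1$, whose left side is
affine in $m$. It holds at $m=0$. It also holds at $m=\lambda_t$, where
\eqref{eq:primal} bounds the left side by $c(\tilde a)$.

(b) Let $H(\lambda)=\int_0^{\max\{\lambda,0\}}\min\{u,1/\gamma\}\,du$ for
$\lambda\in\mathbb R$. Then $H'$ is $1$-Lipschitz and $H'(\lambda_t)=m_t$.
Since $\rho\le\gamma$, we have $|q+\rho-Y_t|\le1$, and so
\[
H(\lambda_{t+1})=H\bigl(\lambda_t+\eta(q+\rho-Y_t)\bigr)
\le H(\lambda_t)+\eta\,m_t(q+\rho-Y_t)+\frac{\eta^2}2 .
\]
Sum over $t$ and use $H(\lambda_1)=0\le H(\lambda_{T+1})$.
\end{proof}

\subsection{Proof of the Cost Regret Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
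We may assume $\rho\le\gamma$, since otherwise the claimed bound exceeds
$\rho T/\gamma>T$. Put $P_t^*=p^*_{a_t^*,t}$ and
$\bar m_t=\lambda_t\mathbf 1\{\lambda_t\le1/\gamma\}$.

\medskip\noindent\textbf{Step 1: One round.}
If $\lambda_t\le1/\gamma$, then \eqref{eq:primal} and optimism give
$c(a_t)-c(a_t^*)\le\lambda_t(U_t-P_t^*)$ on $\mathcal E$. If
$\lambda_t>1/\gamma$, then Lemma~\ref{lem:clip}(a) with $m=1/\gamma$ gives
$c(a_t)-c(a_t^*)\le c(a_t)\le(U_t-q)/\gamma$. In both cases, on
$\mathcal E$,
\begin{equation}
c(a_t)-c(a_t^*)\le m_t(P_t-q)+\bar m_t(q-P_t^*)+\frac{w_t}\gamma .
\label{eq:round}
\end{equation}
The left side is always at most $1$, and the right side is always at least
$-q/\gamma-(1-q)/\gamma=-1/\gamma$. So outside $\mathcal E$ the inequality
fails by at most $2/\gamma$.

\medskip\noindent\textbf{Step 2: The oracle.}
The oracle's outcomes are i.i.d.\ Bernoulli with mean $r=\E P_t^*$. If
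$q-r>1/\sqrt T$, then by \eqref{eq:azuma} their sum reaches $qT$ with
probability at most $e^{-2}<1-\delta$, contrary to \eqref{eq:chance}. Since
$\lambda_t$ is independent of $(p_t,a_t^*)$, we conclude that
\[
\E[\bar m_t(q-P_t^*)]=(q-r)\,\E\bar m_t\le\frac1{\gamma\sqrt T}.
\]

\noindent\textbf{Step 3: Summing.}
As $m_t$ is $\mathcal G_t$-measurable, Lemma~\ref{lem:clip}(b) gives
\[
\E\sum_{t=1}^Tm_t(P_t-q)=\E\sum_{t=1}^Tm_t(Y_t-q)
\le\frac{\eta T}2+\frac{\rho T}\gamma .
\]
Summing \eqref{eq:round}, and using Step~2 and Lemma~\ref{lem:ucb}, we obtain
\[
\Regret_T\le\frac{\eta T}2+\frac{\rho T}\gamma+\frac{\sqrt T}\gamma
+\frac{W\sqrt T}\gamma+\frac{T^{2-\zeta}}\gamma
\le\frac{(W+5C_\delta+3)\sqrt T}\gamma .\qedhere
\]
\end{proof}

\subsection{Proof of Quality Constraint Satisfaction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The hypothesis gives $\rho\le\gamma/4$. Since
$2\alpha_T^2\ge\log(2T^\zeta)$, inequality \eqref{eq:azuma} and a union
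bound show that, with probability at least $1-T^{1-\zeta}$, the event
$\mathcal E$ occurs and
\begin{equation}
\sum_{t=k+1}^T(P_t-Y_t)\le\alpha_T\sqrt{T-k}\qquad\text{for all }k\in[T].
\label{eq:noise}
\end{equation}
Fix such a sample path. Let $k\in[T]$ be the last round with
$\lambda_k\le2/\gamma$, which exists because $\lambda_1=0$, and let $n=T-k$.
Summing \eqref{eq:dual} over $t<k$ and bounding the $k$th term by $1$ gives
\[
\sum_{t=1}^k(q+\rho-Y_t)\le\frac{\lambda_k}\eta+1\le2C_\delta\sqrt T+1 .
\]
For $t>k$, Lemma~\ref{lem:clip}(a) with $m=2/\gamma$ gives
$U_t\ge q+\gamma/2$, and hence $q+\rho\le P_t+w_t-\gamma/4$. By
Lemma~\ref{lem:ucb}(a) and \eqref{eq:noise},
\[
\sum_{t=k+1}^T(q+\rho-Y_t)\le(W+\alpha_T)\sqrt n-\frac{\gamma n}4
\le\frac{(W+\alpha_T)^2}\gamma\le\sqrt T .
\]
The two bounds add up to at most $5C_\delta\sqrt T=\rho T$. Therefore
$\sum_{t=1}^TY_t\ge qT$.
\end{proof}

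\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:main}]
Since $\beta\ge L^2$, we have $D_T\le d\log(1+T)$. Hence
$W+\alpha_T=\mathcal O\bigl(d\log(1+T)/\kappa\bigr)$, with a constant that
depends only on $\zeta$ and $\sqrt\beta S$. As $\kappa\le1$, part (i) gives
\eqref{eq:rate}. Moreover, the hypothesis of (ii) and the inequality
$T^{1-\zeta}\le\delta$ both hold for all sufficiently large $T$, which gives
\eqref{eq:chance}.
\end{proof}

\end{document}
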